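# Fair Virtual Power Plant Pricing for Any Number of Consumers with Quadratic Costs: All Regimes and Sharp Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregator of a virtual power plant (VPP) buys energy from consumers at personalized prices. A regulator may limit how much consumers differ in energy share, price, or utility. Chen, Kim, Elmachtoub, and Xu (2026) classified the welfare effects of tightening these limits for two consumers. We carry out the classification for any number $N$ of consumers in their model, which has quadratic costs with a common curvature, linear revenue, and a quota on total energy. Over all $N$ and all parameters, energy, price, and utility fairness have exactly five, four, and ten regimes, against four, three, and four for two consumers. Price fairness never benefits the least flexible consumer, and tightening utility fairness never hurts that consumer. However, tightening utility fairness can benefit the most flexible consumer and raise social welfare, although never above their profit-only levels. We also bound the size of these effects. Relative to profit-only pricing, social welfare lies in $[1/N,\,9/8]$ under energy fairness, in $[1/\Gamma_N,\,4/3]$ under price fairness, and in $[1/N,\,1]$ under utility fairness, where $\Gamma_N=\sum_{k=1}^N(\sqrt k-\sqrt{k-1})^2=\frac14\ln N+O(1)$. The lower bounds are sharp for every $N$, and no upper bound can be replaced by a smaller constant.

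**Key words:** pricing, fairness, virtual power plants, social welfare

## 1. Introduction

A VPP pools the batteries and flexible loads of many households and sells their combined energy in an upper-level market. Households differ in flexibility, so a profit-maximizing aggregator treats them differently. Chen et al. (2026) study three rules that limit this difference, each enforced at a level $\alpha\in[0,1]$. Their main theorems list the *regimes* of each rule, meaning the patterns in which welfare measures rise or fall with $\alpha$.

Those theorems concern two consumers. For larger populations the authors give numerical evidence and suggest that consumers can be merged into two groups. Yet their case study reports two patterns that match a known regime in every respect except consumer Nash welfare. This leaves a basic question: *which regimes occur with many consumers, and how much can a fairness rule gain or lose?*

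### 1.1. Summary of Main Contributions and Implications

We answer this question in the quadratic model of Chen et al. (2026), for every $N$. Individual capacities and the quota may bind, and consumers may drop out.

- **Energy fairness** has five regimes, one of them new. They occur in a fixed order (Theorem 1). This also supplies a transition that is missing from the two-consumer theorem.
- **Price fairness** has four regimes, one of them new. The set of participants only shrinks, and the outcome jumps at most $N-1$ times (Theorem 2).
- **Utility fairness** has ten regimes, six of them new. In five of the new ones, tighter enforcement benefits the most flexible consumer (Theorem 3).
- We find the exact worst-case loss of profit and of social welfare under each rule for every $N$. We also find the largest possible welfare gain over all $N$ (Theorem 4).

The results have three implications for program design within this model.

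1. **Intermediate consumers matter.** Every new regime has a binding quota and a consumer strictly between the extremes who absorbs part of the adjustment.
2. **The two-consumer guarantees survive as comparisons with the status quo.** They do not all survive as statements about marginal tightening.
3. **Price fairness has the mildest worst case.** Its loss factor is logarithmic in $N$, while that of the other two rules is linear.

### 1.2. Related Literature

**Fairness in VPP operations.** The model, criteria, performance measures, and two-consumer regimes are due to Chen et al. (2026). Chen and Xu (2026) study a multi-period model with linear costs, in which fair dispatch raises future participation.

**Fairness in pricing.** Cohen et al. (2022) introduced the fairness level $\alpha$ for a seller facing customer groups. Under linear demand they show that mild price fairness raises welfare while demand or surplus fairness lowers it, and they also treat several groups. Their seller has no quota linking the groups. Xu et al. (2022) show that, under a cap on price gaps, a perfectly discriminating seller clips prices to an interval whose ends move monotonically under distributional assumptions. We use the same clipping idea, with a quota multiplier and for all three metrics. Our monotonicity proof is an exchange argument in the manner of Topkis (1978).

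**Bounds on the cost of uniform treatment.** Worst-case ratios of our kind are prices of fairness (Bertsimas et al. 2011). That price discrimination leaves output unchanged when linear markets all remain served goes back to Pigou (1920) and Robinson (1933). Malueg (1993) bounds its welfare effects. Malueg and Snyder (2006) show that its profit advantage over $N$ markets is at most a factor $N$, tightly so for general linear demands. Bergemann et al. (2022) obtain a factor $2$ for concave profits on a common support and give a logarithmic example without common support. Our factor $\Gamma_N$ is exact for responses with a common slope, and it holds with capacities and a quota. The constant $4/3$ reflects the textbook efficiency loss of a linear monopoly.

## 2. Framework and Preliminaries

### 2.1. Consumer and Aggregator Models

There are $N\ge2$ consumers with capacities $0<x_1\le\dots\le x_N$, where $x_1<x_N$. A larger capacity means a more flexible consumer. Write $X=\sum_i x_i$. Consumer $i$ provides energy $D_i\in[0,x_i]$ at cost $\frac a2D_i^2+(b-ax_i)D_i$, where $a>0$ and $b>ax_N$, and is paid $p_i$ per unit. The aggregator resells at price $\pi>b-ax_1$ and must respect the quota $\sum_iD_i\le S$, where $0<S<X$.

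We measure money in units of $a$ and set
$$q_i=\frac{p_i-b}{a},\qquad m=\frac{\pi-b}{a},\qquad \theta_i=m+x_i>0 .$$
Let $\operatorname{med}$ denote the median of three numbers. The best response and the resulting utility are
$$D_i=\operatorname{med}(0,\,x_i+q_i,\,x_i),\qquad U_i=\tfrac12D_i^2+x_i\,q_i^+ . \tag{1}$$
The aggregator maximizes $\Pi=\sum_i(m-q_i)D_i$. An *outcome* is the list of all $D_i$ and $U_i$, and a *participant* is a consumer with $D_i>0$. The quota *binds* if $\sum_iD_i=S$ and is *slack* otherwise.

### 2.2. Fairness Metrics

The metric of consumer $i$ is $D_i/x_i$ under energy fairness, $q_i$ under price fairness, and $U_i$ under utility fairness. At level $\alpha$, any two metrics may differ by at most
$$\delta=(1-\alpha)\Delta,$$
where $\Delta$ is the largest difference under profit-only pricing. As in the case study of Chen et al. (2026), the price gap $\Delta$ is taken over participants, since rejected offers are indeterminate. We assume $\Delta>0$, because otherwise the rule has no effect.

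### 2.3. Performance Measures

Total consumer utility is $U=\sum_iU_i$. Social welfare is
$$W=\Pi+U=\sum_i\big(\theta_iD_i-\tfrac12D_i^2\big).$$
Consumer Nash welfare is $\mathrm{CNW}=\sum_{i:D_i>0}\log U_i$, and $U_{\rm lo}$ is the utility of the least flexible participant. When everyone participates, these two measures are the CNW and $U_1$ of Chen et al. (2026). Restricting them to participants keeps them informative after someone drops out.

A *regime* is a pattern of signs of the $\alpha$-derivatives of $(U_{\rm lo},U_N,\mathrm{CNW},U,W)$ that holds on an open interval with a fixed set of participants. We write $\uparrow$, $\downarrow$, and $-$ for positive, negative, and zero derivatives.

## 3. Theoretical Analysis for Any Number of Consumers

All proofs are in the Appendix.

### 3.1. Structure of Optimal Outcomes

Let $w_i(t)=(t+x_i)/2$. By the Karush–Kuhn–Tucker (KKT) conditions, the profit-only outcome is
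$$d_i=\operatorname{med}(0,\,w_i(t^*),\,x_i),$$
where $t^*$ is the largest $t\le m$ for which these quantities sum to at most $S$. The sign of $t^*$ is the sign of
$$\kappa=\min\{m,\;S-X/2\}.$$

For each criterion, let $J$ be the relevant range of the metric, and let $g_i(s)$ be the energy that consumer $i$ provides when the metric equals $s$.

| Criterion | $J$ | $g_i(s)$ |
|---|---|---|
| Energy | $[0,1]$ | $sx_i$ |
| Price | $[-x_N,0]$ | $(x_i+s)^+$ |
| Utility | $[0,x_N^2/2]$ | $\min\{\sqrt{2s},x_i\}$ |

A *band* is an interval $[\ell,h]\subseteq J$ with $\sum_ig_i(\ell)\le S$. A *multiplier* of the band is a number $t\in[-x_N,m]$ for which
$$D_i=\operatorname{med}\big(g_i(\ell),\,w_i(t),\,g_i(h)\big) \tag{2}$$
satisfies $\sum_iD_i\le S$, with equality if $t<m$. The multipliers form a nonempty closed interval. The largest one, $t(\ell,h)$, is nonincreasing in $\ell$ and in $h$.

The *band outcome* consists of (2) and $U_i=D_i^2/2$, except that $U_i=\max\{\ell,D_i^2/2\}$ under utility fairness. The *tight band* of an outcome runs from its smallest metric to its largest, counting only participants under price fairness.

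**Lemma 1 (Band Structure).** *Optimal outcomes exist, and each is the band outcome of its tight band. In a band outcome, $D_i$, $x_i-D_i$, and $U_i$ are nondecreasing in $i$.*

**Lemma 2 (Regularity).** *The optimal outcome is unique for all but finitely many $\alpha$, and it is continuous wherever it is unique. Apart from finitely many points, $[0,1]$ splits into finitely many open intervals, each of which lies in a single regime.*

We call a level $\alpha$ with several optimal outcomes a *jump*. The inequalities below hold for every choice of optimal outcomes.

### 3.2. Energy Fairness

Regimes keep the numbers that Chen et al. (2026) gave them, and new regimes are starred.

**Theorem 1 (Energy Fairness for Any $N$).** *Under energy fairness there are no jumps, and the regimes that occur are exactly the following.*

| Regime | $U_{\rm lo}$ | $U_N$ | CNW | $U$ | $W$ | Condition |
|---|---|---|---|---|---|---|
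| E1 | $-$ | ↑ | ↑ | ↑ | ↑ | $\kappa>0$, $D_1=x_1$, quota slack |
| E2 | ↓ | ↑ | ↓ | ↑ | ↑ | $\kappa>0$, $D_1<x_1$, quota binds |
| E3 | ↓ | ↑ | ↓ | ↓ | ↓ | $\kappa>0$, $D_1<x_1$, quota slack |
| E4 | ↑ | ↓ | ↑ | ↓ | ↓ | $\kappa<0$ |
| E5* | $-$ | ↑ | ↓ | ↑ | ↑ | $\kappa>0$, $D_1=x_1$, quota binds |

*If $\kappa<0$, the system stays in E4. If $\kappa>0$, it follows the order*
$$\mathrm{E1}\to\mathrm{E5}\to\mathrm{E2}\to\mathrm{E3},$$
*possibly skipping some regimes, and it ends in E2 or E3.*

Thus $U$ and $W$ are single-peaked in $\alpha$ for every population. In E5 the least flexible consumer is at capacity, so the extra energy of the most flexible consumer displaces that of intermediate consumers.

### 3.3. Price Fairness

**Theorem 2 (Price Fairness for Any $N$).** *Under price fairness the following hold.*

*(a) The regimes that occur are exactly these.*

| Regime | $U_{\rm lo}$ | $U_N$ | CNW | $U$ | $W$ |
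|---|---|---|---|---|---|
| P1 | $-$ | ↑ | ↑ | ↑ | ↑ |
| P2 | ↓ | ↑ | ↓ | ↑ | ↑ |
| P3 | $-$ | $-$ | $-$ | $-$ | $-$ |
| P4* | $-$ | ↑ | ↓ | ↑ | ↑ |

*(b) The highest accepted price, the set of participants, and $U_1$ are nonincreasing in $\alpha$. Moreover, $U_N(\alpha)\ge U_N(0)$.*

*(c) Every jump excludes at least one consumer. There are at most $N-1$ jumps, and this number is attained.*

Price fairness can therefore reduce $U$ or $W$ only by excluding someone.

### 3.4. Utility Fairness

**Theorem 3 (Utility Fairness for Any $N$).** *Under utility fairness the following hold.*

*(a) The regimes that occur, over all $N$ and all parameters, are exactly these.*

| Regime | $U_{\rm lo}$ | $U_N$ | CNW | $U$ | $W$ |
|---|---|---|---|---|---|
| U1 | ↑ | ↓ | ↑ | ↓ | ↓ |
| U2 | ↑ | ↓ | ↑ | ↑ | ↓ |
| U3 | $-$ | ↓ | ↓ | ↓ | ↓ |
| U4 | ↑ | $-$ | ↑ | ↑ | $-$ |
| U5* | $-$ | ↓ | ↑ | ↓ | ↓ |
| U6* | ↑ | ↑ | ↑ | ↓ | ↓ |
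| U7* | ↑ | ↑ | ↑ | ↑ | ↓ |
| U8* | ↑ | ↑ | ↑ | ↑ | ↑ |
| U9* | ↑ | ↑ | ↓ | ↑ | ↓ |
| U10* | ↑ | ↑ | ↓ | ↑ | ↑ |

*Regimes U5–U10 require $N\ge3$ and a binding quota.*

*(b) $U_1$ is nondecreasing in $\alpha$. Moreover, $U_N(\alpha)\le U_N(0)$ and $W(\alpha)\le W(0)$.*

*(c) If $\kappa\ge0$, there are no jumps and only U1–U5 occur. In that case $U_N$ and $W$ are nonincreasing in $\alpha$.*

Regimes U6–U10 arise when the quota is so scarce that the aggregator would rather not buy from the least flexible consumer. That consumer's utility is quadratic in the energy bought, so each further unit of utility displaces less valuable supply than the one before. Raising the utility floor becomes cheaper as it rises. The aggregator responds by lifting both ends of the band, and intermediate consumers pay for it.

### 3.5. Sharp Bounds on Profit and Welfare

Let $\gamma_k=\sqrt k-\sqrt{k-1}$ and $\Gamma_N=\sum_{k=1}^N\gamma_k^2$. Since $\frac1{4k}\le\gamma_k^2\le\frac14\ln\frac{k}{k-1}$ for $k\ge2$, we have $\frac14\ln N\le\Gamma_N\le1+\frac14\ln N$.

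**Theorem 4 (Price of Fairness).** *For every instance and every $\alpha\in[0,1]$, the following bounds hold.*

| Criterion | $\Pi(\alpha)/\Pi(0)$ is at least | $W(\alpha)/W(0)$ lies in |
|---|---|---|
| Energy | $1/N$ | $[\,1/N,\ 9/8\,]$ |
| Price | $1/\Gamma_N$ | $[\,1/\Gamma_N,\ 4/3\,]$ |
| Utility | $1/N$ | $[\,1/N,\ 1\,]$ |

*Each lower bound is the infimum over instances and levels for the given $N$. Each upper bound is the supremum over instances, levels, and $N$.*

## 4. Examples with Multiple Consumers

The following result shows that three of the new regimes occur on an open set of parameters.

**Proposition 1 (Initial Regimes).** *Suppose $t^*>x_1$. If the quota is slack under profit-only pricing, the three criteria start in E1, P1, and U3. If instead $t^*<m$ and $t^*<x_j<x_N$ for some $j$, they start in E5, P4, and U5.*

For $x=(1,4,8)$ and $S=9.05$, the first case applies when $m=2$ and the second when $m=3$. The examples below supply the remaining regimes and are verified in Appendix A.7.

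**Example 1 (energy).** For $x=(1,4,8)$, $m=2$, and $S=9.05$, the system visits E1, E5, E2, and E3 in turn.

**Example 2 (energy).** For $x=(1,2)$, $m=1$, and $S=2.45$, it moves from E2 to E3. The diagram in Theorem 3 of Chen et al. (2026) lacks this arrow.

**Example 3 (price).** For $x_i=4^i$, $m=0$, and $S=3X/4$, there are $N-1$ jumps, and P2 and P3 both occur.

**Example 4 (utility).** For $x=(2,3)$, $m=0$, and $S=4$, the system moves from U1 to U2. For $x=(1,2,10)$, $m=2$, and $S=12$, it visits U3, U4, U3, and U4. Regimes can therefore recur.

**Example 5 (utility).** For $x=(2,10)$, $m=-3/2$, and $S=10$, an instance used in the appendix of Chen et al. (2026), both $U_2$ and $W$ jump upward. Even for two consumers, directions within regimes do not imply monotonicity in $\alpha$.

**Example 6 (utility).** Take one consumer of capacity $3-2c$, then $n^2$ consumers of capacity $3+2\mu$, and $n$ consumers of capacity $5$. Let $m=0$ and $S=n^2\mu+n$. For large $n$, the regime near $\alpha=c$ is as follows.

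| $(c,\mu)$ | $(0.01,0.6)$ | $(0.01,0.5)$ | $(0.01,0.3)$ | $(0.25,0.6)$ | $(0.01,0.15)$ |
|---|---|---|---|---|---|
| Regime | U6 | U7 | U8 | U9 | U10 |

## 5. Case Study

We apply the theory to the calibration that Chen et al. (2026) report for a Norwegian field experiment. It has $505$, $497$, and $231$ households with capacities $0.907$, $2.692$, and $4.991$. The other parameters are $a=0.0408$, $b=4.5686$, $\pi=5$, and $S=0.8X$.

These values give $m\approx10.6$ and $t^*\approx1.80$. By Proposition 1, the three criteria start in the new regimes E5, P4, and U5. Regimes P4 and U5 differ from P1 and U3 only in the sign of CNW, which explains the two exceptions that those authors observed. Since $\kappa>0$, Theorem 3(c) shows that tightening utility fairness never raises social welfare in this calibration.

## 6. Conclusion

We have listed all regimes of energy, price, and utility fairness for any number of consumers in the quadratic VPP model, and we have bounded the effects of each rule sharply. A binding quota with intermediate consumers creates eight regimes that two consumers cannot display.

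The analysis uses a common cost curvature and linear revenue, and we make no claim beyond that setting. Natural next steps are heterogeneous curvatures, bounds that are sharp at each fixed $\alpha$, and the exact welfare gain for each fixed $N$.

## References

Bergemann D, Castro F, Weintraub G (2022) Third-degree price discrimination versus uniform pricing. *Games Econom. Behav.* 131:275–291.

Bertsimas D, Farias VF, Trichakis N (2011) The price of fairness. *Oper. Res.* 59(1):17–31.

Chen L, Kim H, Elmachtoub AN, Xu B (2026) Fair aggregation in virtual power plants. arXiv:2604.03559.

Chen L, Xu B (2026) Fairness as an investment: Dynamic participation and long-run profit in virtual power plants. arXiv:2606.02820.

Cohen MC, Elmachtoub AN, Lei X (2022) Price discrimination with fairness constraints. *Management Sci.* 68(12):8536–8552.

Malueg DA (1993) Bounding the welfare effects of third-degree price discrimination. *Amer. Econom. Rev.* 83(4):1011–1021.

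Malueg DA, Snyder CM (2006) Bounding the relative profitability of price discrimination. *Internat. J. Indust. Organ.* 24:995–1011.

Pigou AC (1920) *The Economics of Welfare* (Macmillan, London).

Robinson J (1933) *The Economics of Imperfect Competition* (Macmillan, London).

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2):305–321.

van den Dries L (1998) *Tame Topology and O-minimal Structures* (Cambridge University Press).

Xu R, Zhang X, Cui P, Li B, Shen Z, Xu J (2022) Regulatory instruments for fair personalized pricing. arXiv:2202.04245.

## Appendix A. Proofs

We write $w_i$ for $w_i(t)$ and use a dot for $d/d\alpha$. Under utility fairness we put $u=\sqrt{2\ell}$ and $v=\sqrt{2h}$.

We use three standard facts (van den Dries 1998). Sets and functions defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function of one variable is $C^1$ outside a finite set.

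### A.1. Structure and Regularity

**Proof of Lemma 1.** Let $\Phi(D)=\sum_i(\theta_i-D_i)D_i$. Let $T(\ell)=\sum_i(\ell-x_i^2/2)^+$ under utility fairness, and $T=0$ otherwise.

Take any feasible outcome, and let $[\ell,h]$ be the range of its metrics, projected onto $J$. Then $g_i(\ell)\le D_i\le g_i(h)$ for all $i$. By (1), $U_i\ge D_i^2/2$, and under utility fairness also $U_i\ge\ell$. Hence $\Pi\le\Phi(D)-T(\ell)$, with equality only if every $U_i$ is as small as these bounds allow.

Conversely, any $D$ in this box that meets the quota can be implemented with metrics in $[\ell,h]$ and profit $\Phi(D)-T(\ell)$. The function $\Phi$ is strictly concave, and the definition of a multiplier is the KKT system for maximizing it over the box under the quota. So every multiplier gives the same band outcome, and this is the unique best outcome for the band. Denote its profit by $V(\ell,h)$.

The set of pairs consisting of a band and one of its multipliers is compact. Thus the band outcome and $V$ are continuous in the band, and an optimum exists. Its profit is positive, because a small purchase is profitable under each criterion.

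Each argument of the median in (2) is a nondecreasing 1-Lipschitz function of $x_i$. This gives the three monotonicity claims.

Under price fairness, let $i$ be the least flexible participant. A nonparticipant $j$ has $x_j=x_j-D_j\le x_i-D_i=-q_i$, and so rejects the highest accepted price. All nonparticipants can be offered that price, so the band may be taken tight. ∎

The last step shows that, for a tight band under price fairness,
$$\text{the participants are }\{i:x_i+h>0\},\qquad D_1=(x_1+h)^+. \tag{3}$$
Under any criterion, a tight band with $\ell<h$ has a consumer at each edge. Shrinking it from the top, or under price fairness from the bottom, makes the band outcome infeasible and strictly lowers $V$.

Using left derivatives, define
$$R(h,t)=2\sum_ig_i'(h)\,(w_i-g_i(h))^+,\qquad K(\ell,t)=2\sum_ig_i'(\ell)\,(g_i(\ell)-w_i)^++T'(\ell).$$
Let $R_+$ and $K_+$ be the versions with right derivatives. The function $R$ is nondecreasing in $t$, and $K$ is nonincreasing in $t$. Under utility fairness,
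$$R=2\sum_{x_i\ge v}\Big(\frac{w_i}{v}-1\Big)^+,\qquad K=2\sum_{x_i\ge u}\Big(1-\frac{w_i}{u}\Big)^++\#\{i:x_i<u\}. \tag{4}$$
If both expressions in (4) vanish at a multiplier, then $D_i=\min\{x_i,w_i\}$ and $T=0$. The band outcome is then the profit-only outcome.

**Lemma 3 (First-Order Conditions).** *Along a segment of bands on which $h$, $\ell$, or both rise at unit speed, the derivative of $V$ is $R$, $-K$, or $R-K$, respectively. This holds outside a finite set, with $t=t(\ell,h)$.*

*For an optimal tight band with $\ell>\min J$:*

*(i) $R\ge K$ at $t=t(\ell,h)$.*

*(ii) Suppose also that $h<\max J$, and that $\ell<h$ or the quota is slack. Then $R_+\le K_+$ at some multiplier. If $R_+\ge R$ and $K_+\le K$ at every multiplier, then $R=K$ at some multiplier.*

**Proof.** By Lagrangian duality, for every $t\le m$,
$$V(\ell,h)\le(m-t)S+\sum_i\Big[w_i^2-\big((w_i-g_i(h))^+\big)^2-\big((g_i(\ell)-w_i)^+\big)^2\Big]-T(\ell),$$
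with equality at multipliers. Along a segment, $V$ and this majorant are differentiable outside a finite set, and their derivatives agree where they touch. This proves the first claim.

The function $\psi(s)=V(\ell+s,h+s)$ is maximal at $s=0$. So there are points $s_n\uparrow0$ with $\psi'(s_n)\ge0$. Their multipliers accumulate at a multiplier of $[\ell,h]$, where $R\ge K$. Monotonicity in $t$ gives (i).

In (ii) we have $\sum_ig_i(\ell)<S$, so small upward shifts are bands. Points $s_n\downarrow0$ then give $R_+\le K_+$ in the same way. The final claim follows from (i) and the intermediate value theorem. ∎

**Lemma 4 (Monotone Edges).** *(a) Under energy and utility fairness, an optimal tight band has width $\delta$. Under price fairness, an optimal outcome of smaller width is the profit-only outcome of the market formed by its participants.*

*(b) As $\alpha$ increases, $\ell$ is nondecreasing under utility fairness and $h$ is nonincreasing under price fairness.*

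**Proof.** (a) Suppose the width is below $\delta$. Then no price exceeds $q=0$, since such a price could be lowered slightly. Under energy or utility fairness, moving $D$ slightly toward $d$ is feasible and profitable unless $D=d$. But $d$ has width $\Delta\ge\delta$.

Under price fairness, offer nonparticipants a price slightly below $\ell$. Then move $D$ slightly toward the profit-only outcome of the participants' market. This is feasible, and it is profitable unless the two outcomes coincide.

(b) Let $[\ell,h]$ and $[\ell',h']$ be optimal tight bands at $\alpha<\alpha'$. First suppose that the first is wider than the second by $\varepsilon>0$.

Under utility fairness, suppose $\ell'<\ell$, so that $h'<h-\varepsilon$. Each band is optimal for its own width, so
$$V(\ell',h'+\varepsilon)-V(\ell',h')\le V(\ell,h)-V(\ell,h-\varepsilon).$$
The right side is positive by tightness. Both sides are integrals of $R$ over intervals of length $\varepsilon$. At corresponding points, the band on the left has lower edges and hence a weakly larger multiplier. By (4), $R$ is nonincreasing in $h$, and strictly decreasing where positive. So the left side is strictly larger, a contradiction.

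Under price fairness, suppose $h'>h$, so that $\ell'-\varepsilon>\ell$. Then
$$V(\ell'-\varepsilon,h')-V(\ell',h')\le V(\ell,h)-V(\ell+\varepsilon,h),$$
and the right side is positive. Both sides are integrals of $K=2\sum_{x_i+\ell>0}(x_i+\ell-w_i)^+$. This function is nondecreasing in $\ell$, and strictly increasing where positive. The bands on the left have higher edges and weakly smaller multipliers, which again gives a contradiction.

It remains to consider price fairness when the first band is no wider than the second. Then both outcomes are optimal at $\alpha$ and have width below $(1-\alpha)\Delta$. By (a), they are profit-only outcomes of nested markets with equal profit. Strict concavity makes them equal. ∎

**Proof of Lemma 2.** Under energy fairness, the problem is to maximize $\Phi$ over a polytope, so the optimum is unique.

Under price fairness, two distinct optimal outcomes with the same participants could be improved by averaging their prices. So at a jump the number of participants takes at least two values. This number is nonincreasing in $\alpha$ by (3) and Lemma 4(b). Hence there are at most $N-1$ jumps.

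Under utility fairness, the outcome is determined by $\ell$, which is monotone in $\alpha$. The jumps therefore form a countable semialgebraic set, which is finite.

By the maximum theorem, limits of optimal outcomes are optimal. This gives continuity away from jumps. The path is semialgebraic, and so is $e^{\mathrm{CNW}}$, which gives the last claim. ∎

We refine the intervals of Lemma 2 into finitely many open *pieces*. On each piece the path is $C^1$, and the following do not change:

- the sign of each derivative we consider;
- whether the quota binds, and whether the band has width $\delta$;
- which of the values $0$, $x_i$, $g_i(\ell)$, $g_i(h)$ each $D_i$ equals;
- the position of each edge relative to the ends of $J$ and the kinks of the $g_i$.

Call a consumer *interior* if $g_i(\ell)<D_i<g_i(h)$. Interior consumers have $D_i=w_i$. If there are any, the multiplier is unique and they all share the same $\dot D_i$.

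**Lemma 5 (Transfers).** *Suppose that on a piece $\sum_i\dot D_i=0$ and $\dot D_N\ne0$, and that the nonzero $\dot D_i$ change sign only once as $i$ increases. Then $\sum_iD_i\dot D_i$ and $\dot W$ have the sign of $\dot D_N$, and $\sum_{D_i>0}\dot D_i/D_i$ has the opposite sign.*

**Proof.** Suppose $\dot D_N>0$; the other case is symmetric. Then $\dot D$ is a positive combination of transfers from a consumer $j$ with $\dot D_j<0$ to a consumer $i>j$ with $\dot D_i>0$.

For such a pair, $D_i-D_j$ and $(x_i-D_i)-(x_j-D_j)$ are nonnegative on the open piece and have nonzero derivatives. Both are therefore positive. The claims follow, using $\dot W=\sum_i(m+x_i-D_i)\dot D_i$. ∎

### A.2. Proof of Theorem 1

For $\alpha<1$, the ratios $D_i/x_i=\operatorname{med}(\ell,\frac12+\frac t{2x_i},h)$ are monotone in $i$ and not all equal. So $D_1/x_1-D_N/x_N=\pm\delta$, with the sign of $t$. By continuity, this sign is always that of $t^*$, and hence of $\kappa$. There are two configurations:

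- If $\kappa>0$, consumer $N$ is at the edge $\ell>\frac12$ and consumer $1$ is at $h$.
- If $\kappa<0$, consumer $N$ is at the edge $h<\frac12$ and consumer $1$ is at $\ell$.

Fix a piece. Let $A$, $B$, and $M$ be the consumers at $\ell$, at $h$, and in the interior, with sizes $n_A,n_B,n_M$. Write $X_A=\sum_Ax_i$ and $Q_A=\sum_Ax_i^2$, and define $X_B,Q_B$ likewise. Lemma 4(a) gives $\dot\ell-\dot h=\Delta>0$. Because the ratios are monotone in $i$, the sign condition of Lemma 5 holds whenever $\dot\ell\ge0\ge\dot h$.

**Case $h=1$.** Here $\kappa>0$, $m>0$, and $\dot\ell>0$. If the quota is slack, the members of $A$ provide more and nobody else moves. This is E1. If the quota binds, Lemma 5 gives E5.

**Case $\ell=0$.** Here $\kappa<0$ and $\dot h<0$. The quota binds, since $t=m$ would make every $D_i$ positive. So $M$ is nonempty and provides more, and it contains the least flexible participant. Lemma 5 gives E4.

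**Case $0<\ell<h<1$.** Lemma 3(ii) gives $\sum_ix_i(w_i-D_i)=0$ at some multiplier.

Suppose first that the quota binds. If $M$ is empty, then $X_A\dot\ell+X_B\dot h=0$. Otherwise
$$(X_A+X_B)\,\dot t/2=Q_A\dot\ell+Q_B\dot h,\qquad X_A\dot\ell+X_B\dot h+n_M\dot t/2=0 .$$
Either way, a positive combination of $\dot\ell$ and $\dot h$ vanishes, so $\dot\ell>0>\dot h$. Lemma 5 gives E2 if $\kappa>0$ and E4 if $\kappa<0$.

Now suppose the quota is slack. Then $t=m$, and $Q_A\dot\ell=-Q_B\dot h=c$ for some $c>0$. Hence
$$\dot U=c(\ell-h)<0,\qquad \frac{d\,\mathrm{CNW}}{d\alpha}=2c\Big(\frac{n_A}{\sum_Ax_iD_i}-\frac{n_B}{\sum_Bx_iD_i}\Big),\qquad \sum_i\dot D_i=c\Big(\frac{X_A}{Q_A}-\frac{X_B}{Q_B}\Big).$$
Since $\dot\Pi\le0$, we also have $\dot W<0$. If $\kappa<0$, the members of $A$ have smaller capacities than those of $B$, so CNW rises and the regime is E4. If $\kappa>0$, they have larger capacities, so CNW and total energy both fall and the regime is E3.

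**Order.** Let $\kappa>0$. Since $h$ is continuous and nonincreasing, the phase $h=1$ comes first. In that phase total energy rises while the quota is slack, so E1 precedes E5. Afterward total energy falls while the quota is slack, so E2 precedes E3. At $\alpha=1$ we have $h\le S/X<1$, so the path ends in E2 or E3.

Example 1 and any instance with $\kappa<0$ show that all five regimes occur. ∎

### A.3. Proof of Theorem 2

Let $I$ be the set of participants. Suppose $h<0$, and that $\ell<h$ or the quota is slack. Then $R_+\ge R$. Also $K_+=K$, because a consumer with $x_i+\ell=0$ has $w_i>0$ in either situation. By Lemma 3(ii) and (3), some multiplier satisfies
$$\sum_{i\in I}(w_i-D_i)=0. \tag{5}$$

**(a)** Fix a piece. If the width is below $\delta$, the outcome is constant by Lemma 4(a), which is P3. Otherwise $\dot\ell-\dot h=\Delta$. Prices fall with $i$ among participants, so consumer $N$ is at $\ell$ and the least flexible participant is at $h$.

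If $h=0$, then $D_1=x_1$ and $\dot\ell>0$. Also $w_1\ge x_1$, so $m>0$. A slack quota gives P1, and a binding quota gives P4 by Lemma 5.

If $h<0$, then (5) shows that the multiplier is the largest $t\le m$ with $\sum_Iw_i(t)\le S$. So the multiplier and total energy are constant, and interior consumers do not move. Consequently $\dot\ell>0>\dot h$, and Lemma 5 gives P2.

Proposition 1 and Example 3 show that all four regimes occur.

**(b)** The monotonicity claims follow from Lemma 4(b) and (3). We show that $D_N\ge d_N$. For later use we also show that
$$U\ge U(0)\quad\text{or}\quad 2U\ge\Pi. \tag{6}$$

*Binding quota.* Write $D_i=c_i^+$, where $c_i=\operatorname{med}(x_i+\ell,w_i,x_i+h)\le x_i$. The difference $c_i-w_i(t^*)$ is nondecreasing in $i$. So $D_i-d_i$ is nonpositive up to some index and nonnegative after it. These differences have a nonnegative sum. Hence $D_N\ge d_N$ and $U-U(0)\ge\sum_id_i(D_i-d_i)\ge0$.

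*Slack quota and $h=0$.* Here $D_i\ge\min\{w_i(m),x_i\}\ge d_i$ for all $i$.

*Slack quota and $h<0$.* On $I$, the differences $D_i-w_i(m)$ are nondecreasing and sum to zero by (5). So $D_N\ge w_N(m)\ge d_N$. Moreover, $2U-\Pi=2\sum_ID_i(D_i-w_i(m))\ge0$.

**(c)** The proof of Lemma 2 gives the first two claims, and Example 3 attains the bound. ∎

### A.4. Proof of Theorem 3

By Lemma 1, $U_1=\ell$ and $U_N=h$. Consumer $N$ is below capacity, since otherwise everyone would be at capacity. So $D_N=v$.

**(a)** Fix a piece. Lemma 4 gives $\dot\ell\ge0$ and $\dot\ell-\dot h=\Delta$. The consumers at capacity form an initial segment and do not move. Split the others into $A$ (with $D_i=u$), $M$ (interior), and $B$ (with $D_i=v$). These groups appear in this order, and $N\in B$. Let $k=\#\{i:x_i<u\}$, $\Theta_A=\sum_Aw_i$, and $\Theta_B=\sum_Bw_i$.

**Case 1: $\dot\ell=0$.** Then $\dot v<0$. If the quota is slack, everyone participates and only $B$ moves, which gives U3.

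If the quota binds, $M$ is nonempty and provides more, and Lemma 5 applies. For $\ell>0$ this gives U5. For $\ell=0$ nobody is at capacity, so the least flexible participant is in $M$ and the regime is U1.

**Case 2: $\dot\ell>0$ and $A$ is empty.** Suppose $\dot v\ne0$. Then neither edge is at a kink, and Lemma 3(ii) gives $2(\Theta_B/v-n_B)=k$. The multiplier is constant if the quota is slack, and it moves opposite to $v$ if the quota binds. So the left side is strictly monotone, a contradiction. Hence $v$ is constant, and so is $D$. Only the payments to consumers at capacity grow, which is U4.

**Case 3: $\dot\ell>0$ and $A$ is nonempty.** A member of $A$ has $w_i\le u<x_i$, so every multiplier is below $u$. A consumer with $x_j=v$ therefore has $w_j<v$, and so $R_+=R$. The lower edge is moving and is not at a kink. Lemma 3(ii) gives
$$\frac{\Theta_A}{u}+\frac{\Theta_B}{v}=c_0,\qquad c_0=n_A+n_B+\frac k2 . \tag{7}$$

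*Case 3a: slack quota.* Now $\Theta_A$ and $\Theta_B$ are positive constants. So $\dot u=cu^2/\Theta_A$ and $\dot v=-cv^2/\Theta_B$ for some $c>0$. On the open piece, $n_Au>\Theta_A$ and $n_Bv<\Theta_B$. Therefore
$$\dot W=(2\Theta_A-n_Au)\dot u+(2\Theta_B-n_Bv)\dot v<c(u^2-v^2)<0,$$
$$\frac{d\,\mathrm{CNW}}{d\alpha}=2c\Big(\frac{(n_A+k)u}{\Theta_A}-\frac{n_Bv}{\Theta_B}\Big)>0 .$$

*Case 3b: binding quota and $\dot v<0$.* Lemma 5 shows that $W$ falls and CNW rises. The growing payments to the $k$ consumers with $x_i<u$ only add to CNW.

*Case 3c: binding quota and $\dot v\ge0$.* Then $M$ is nonempty and $\dot t<0$, so $\Theta_B/v$ falls. By (7), $\Theta_A/u$ rises, which forces $\Theta_A<0$. In particular,
$$t<-x_1<0. \tag{8}$$
The function $(y-u)(v-y)/y$ vanishes at $y=D_i$ for $i\in A\cup B$. It is positive for $i\in M$, where $\dot D_i<0$. Summing it against $\dot D_i$ and using $\sum_i\dot D_i=0$ gives
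$$\sum_iD_i\dot D_i+uv\sum_i\dot D_i/D_i>0.$$
So $U$ and CNW cannot both fall. Also, $\dot W>0$ implies $\dot U>0$, because $\dot\Pi\le0$.

*No further derivative vanishes in Case 3.* Suppose the quota binds and $M$ is nonempty. Then $t/2$ equals a constant minus $(n_Au+n_Bv)/n_M$. Multiplying (7) by $uv$ shows that $(u,v)$ lies on a conic whose quadratic part is
$$\frac{(n_Av+n_Bu)(n_Au+n_Bv)}{n_M}+c_0uv .$$
This form is positive at $(1,0)$ and $(0,1)$, and negative at $(n_B,-n_A)$. So the conic is a hyperbola or a pair of lines. Along each unbounded end, $|u|$, $|v|$, and $|n_Au+n_Bv|$ all tend to infinity.

On the piece, $v$, $U$, $W$, and $e^{\mathrm{CNW}}$ are polynomials in $(u,v)$. The quadratic parts of $U$ and $W$ are definite, and $e^{\mathrm{CNW}}$ is a positive multiple of $u^{2(n_A+k)}v^{2n_B}\prod_Mw_i^2$. So all four are unbounded along each end. A polynomial that is constant on an arc is constant on the irreducible curve containing it. Hence none of the four is constant on the piece.

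In the remaining situations, the quota is slack or $M$ is empty. Then $(u,v)$ lies on the hyperbola (7) or on a line, and the same argument shows that $U$ is not constant.

Thus Cases 3a and 3b give U1 or U2, and Case 3c gives one of U6–U10. Regimes U5–U10 arose only with a binding quota and an interior consumer, so they need $N\ge3$. Proposition 1 and Examples 4 and 6 show that all ten regimes occur.

**(b)** The claim about $U_1$ is Lemma 4(b).

*The bound on $U_N$.* Suppose $v>d_N$. Then $\ell=h-\delta>d_N^2/2-\Delta\ge0$. Let $t=t(\ell,h)$. If $t>t^*$, then $\sum_id_i=S$, $D\ge d$, and $D_N>d_N$, which violates the quota. So $t\le t^*$, and (4) gives $R=0$. By Lemma 3(i), $K=0$ too. Then $D=d$, a contradiction.

*The bound on $W$ when $\sum_iD_i\le\sum_id_i$.* We have $D_i=\min\{x_i,\operatorname{med}(u,w_i,v)\}$, and $\operatorname{med}(u,w_i,v)-w_i(t^*)$ is nonincreasing in $i$. So $D_i-d_i$ is nonnegative up to some index and nonpositive after it. The weights $\theta_i-d_i$ are positive and nondecreasing. Concavity then gives
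$$W-W(0)\le\sum_i(\theta_i-d_i)(D_i-d_i)\le0 .$$

*The bound on $W$ when $\sum_iD_i>\sum_id_i$.* Now $t^*=m$. In this paragraph, let $w_i=w_i(m)>0$. Any $j$ with $D_j>d_j$ has $w_j<\min\{u,x_j\}$. Since such a $j$ exists, $u>0$ and $m<u$. Lemma 3(i) and monotonicity in $t$ give $R(h,m)\ge K(\ell,m)$.

Let $R_i$ and $K_i$ be the contributions of consumer $i$ to (4) at $t=m$, and let $W_i(y)=2w_iy-y^2/2$. We claim that
$$W_i(D_i)-W_i(d_i)\le\ell K_i-hR_i .$$
There are four cases.

- If $D_i>d_i$ and $x_i\ge u$, then $d_i=w_i$, $D_i=u$, and $R_i=0$. The gain is at most $w_i(u-w_i)\le\ell K_i$.
- If $D_i>d_i$ and $x_i<u$, then $d_i=w_i<u$ and $R_i=0$. The gain is at most $\max W_i-W_i(w_i)=w_i^2/2\le\ell=\ell K_i$.
- If $R_i>0$, then $w_i>v>m$. So $d_i=w_i$ and $D_i\le v$. The loss is at least $w_i(w_i-v)\ge hR_i$.
- Otherwise $D_i\le d_i$ and $R_i=0$, and there is no gain.

Summing gives $W-W(0)\le\ell K-hR\le0$.

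**(c)** Let $\kappa\ge0$. We first show that every optimal tight band with $\ell>0$ has $t(\ell,h)\ge0$. If not, Lemma 3(i) gives $R(h,0)\ge K(\ell,0)$.

Evaluate (2) at $t=0$, where $w_i=x_i/2$. The amounts by which the $D_i$ fall short of $x_i/2$ sum to $vR/2$. The amounts by which they exceed $x_i/2$ sum to at most $uK/2$. So total energy is at most $X/2\le S$. Since $m\ge0$, this gives $t(\ell,h)\ge0$, a contradiction. By (8), Case 3c cannot occur.

Now suppose two bands are optimal at the same $\alpha>0$. The higher one has $t(\ell,h)\ge0$, and hence so does every translate between them. For $t\ge0$, each term of $K$ in (4) is nondecreasing in $u$: it rises to at most $1$ while $u\le x_i$, and then equals $1$.

So as the band shifts upward, $R$ is nonincreasing and $K$ is nondecreasing. Thus $V$ is concave along the translates, and therefore constant. This forces $R$ and $K$ to be equal and constant. Since $R$ strictly decreases where it is positive, both vanish. The band outcome is then the profit-only outcome, whose width exceeds $\delta$. This contradiction shows that there are no jumps. Monotonicity follows from U1–U5 and continuity. ∎

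### A.5. Proof of Theorem 4

We use two elementary facts. First, $\Pi(0)\ge2U(0)$, because $d_i\le\theta_i/2$. Second,
$$\text{if the quota binds, then }\ U\ge\frac{S^2}{2N}\ge\frac{U(0)}{N}. \tag{9}$$

**Lower bounds for price fairness.** Let $\rho_i=\theta_i-d_i>0$, so that $\Pi(0)=\sum_i\rho_id_i$. Both $\rho_i$ and $d_i$ are nondecreasing in $i$. List the numbers $\sqrt{\rho_id_i}$ in decreasing order as $e_1\ge\dots\ge e_N$, and set $e_{N+1}=0$.

For the $k$ most flexible consumers, let $\bar\rho$ be the average of $\rho_i$, and let $s\le S$ be the sum of $d_i$. The uniform price $q=m-\bar\rho\le0$ attracts energy at least $s$. Lower it until it attracts exactly $s$. This policy is feasible at every $\alpha$. So, by Cauchy–Schwarz,
$$\Pi(\alpha)\ge\bar\rho\,s\ge\frac{(e_1+\dots+e_k)^2}{k}.$$
Summation by parts now gives
$$\Pi(0)=\sum_k(e_k-e_{k+1})\sum_{j\le k}e_j\le\sqrt{\Pi(\alpha)}\sum_ke_k\gamma_k\le\sqrt{\Pi(\alpha)\,\Gamma_N\,\Pi(0)} .$$
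Thus $\Pi(\alpha)\ge\Pi(0)/\Gamma_N$. By (6) and $\Pi(0)\ge2U(0)$, also $U(\alpha)\ge U(0)/\Gamma_N$. Adding the two bounds gives the bound on $W$.

**Lower bounds for energy fairness.** Suppose $\kappa>0$. The common ratio $\frac12$ is feasible and earns
$$\frac{mX}{2}+\sum_i\frac{x_i^2}{4}\ge\frac{\Pi(0)}{2}.$$
By Theorem 1, $U(\alpha)\ge U_N(\alpha)\ge U_N(0)\ge U(0)/N$. Both bounds follow.

Suppose $\kappa<0$, and put $c=d_N/N$. The common ratio $c/x_N$ gives $d_i/N\le D_i\le c$, so it meets the quota. Therefore
$$\Pi(\alpha)\ge\frac1N\Big(\sum_i\theta_id_i-d_N^2\Big)\ge\frac{\Pi(0)}N . \tag{10}$$
Since $W$ is nonincreasing in E4, it remains to show $U(1)\ge U(0)/N$. If the quota binds, use (9). Otherwise the first-order condition for the common ratio gives $2U(1)=\Pi(1)\ge\Pi(0)/N\ge2U(0)/N$.

**Lower bounds for utility fairness.** Again put $c=d_N/N$. The common utility $c^2/2$ gives $D_i=\min\{c,x_i\}\in[d_i/N,c]$, so (10) holds.

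If the quota binds at the optimum, (9) gives the bound on $W$. If $u\ge c$, then $U\ge d_N^2/(2N)$. Adding the first inequality of (10) gives
$$W\ge\frac1N\Big(\sum_i\theta_id_i-\frac{d_N^2}{2}\Big)\ge\frac{W(0)}{N}. \tag{11}$$

It remains to treat a slack quota with $u<c$. Then all $w_i>0$ and $\ell>0$. If $v<c$, then $R_+\ge2(w_N/v-1)>2(N-1)\ge K_+$, contrary to Lemma 3(ii). So $v\ge c$, and $y_i=\min\{D_i,c\}$ lies in $[d_i/N,c]$. Whenever $D_i>c$, we have $D_i\le w_i$, so lowering $D_i$ to $y_i$ lowers welfare. Hence $W\ge\sum_i(\theta_iy_i-y_i^2/2)$, and (11) follows again.

**Upper bounds.** The bound for utility fairness is Theorem 3(b). For the other two, put $w_i^*=w_i(t^*)$ and $G_i=2w_i^*d_i-d_i^2/2$. Then
$$W(0)=(m-t^*)S+\sum_iG_i,\qquad \sum_i\theta_iD_i\le(m-t^*)S+\sum_i2w_i^*D_i$$
for every $D$ that meets the quota. Checking the cases $w_i^*\le0$, $0<w_i^*\le x_i$, and $w_i^*>x_i$ shows that, for $0\le y\le x_i$,
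$$2w_i^*y-\tfrac12y^2\le\tfrac43G_i,\qquad 2w_i^*y-\tfrac23y^2\le G_i .$$
The first inequality gives $W\le\frac43W(0)$ for every outcome.

Under energy fairness, scaling $D$ down is feasible, so the optimum satisfies $\sum_iD_i(\theta_i-2D_i)\ge0$. Adding one eighth of this quantity to $W$ and using the second inequality gives
$$W\le\tfrac98\sum_i\big(\theta_iD_i-\tfrac23D_i^2\big)\le\tfrac98W(0).$$

**Sharpness.** The bound $1$ is attained at $\alpha=0$. All other instances below use $\alpha=1$.

*The bound $1/N$.* Take $m=-1/\varepsilon$, $\theta_N=2$, $\theta_i=\varepsilon$ for $i<N$, and $S=X/2$. For small $\varepsilon$, neither the quota nor any capacity binds. Then $\Pi(1)$ equals $(\sum\theta_ix_i)^2/(4\sum x_i^2)$ under energy fairness and $(\sum\theta_i)^2/(4N)$ under utility fairness. Both tend to $1/N$ as $\varepsilon\to0$, while $\Pi(0)\to1$. In all three outcomes $W=\frac32\Pi$.

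*The bounds $1/\Gamma_N$ and $4/3$.* Take $m=0$ and $S=3X/4$, and let $Y_k$ be the sum of the $k$ largest capacities. A uniform price $q=-r$ earns $\max_kr(Y_k-kr)$. So the best profit is $\max_kY_k^2/(4k)$, and the quota is slack.

For the capacities $\gamma_1+\varepsilon,\gamma_2,\dots,\gamma_N$, only $k=1$ is optimal. Both the profit ratio and the welfare ratio tend to $1/\Gamma_N$ as $\varepsilon\to0$.

For the capacities $\gamma_k+\varepsilon$, only $k=N$ is optimal. Then $W(1)\to\Gamma_N/2-1/8$ and $W(0)\to3\Gamma_N/8$. The ratio tends to $\frac43-\frac1{3\Gamma_N}$, which approaches $\frac43$ as $N$ grows.

*The bound $9/8$.* Take $m=1$, one consumer of capacity $3$, and $n\ge6$ consumers of capacity $6/n$. Let $Q=9+36/n$ and $r=(9+Q)/(2Q)<1$, and choose $S<9$ above both $8$ and $9r$. Then $W(0)=12+18/n$. The optimal common ratio is $r$, so $W(1)=3(9+Q)^2/(8Q)\to27/2$. The ratio tends to $9/8$. ∎

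### A.6. Proof of Proposition 1

As $\alpha\to0$, the optimal outcome and its tight band converge to the profit-only ones. In the first case, the quota stays slack and $t=m$. In the second case, consumer $j$ stays interior under each criterion. So $t\to t^*<m$, and the quota binds.

Under energy and price fairness, $K\to0$. Meanwhile $R$ stays bounded away from zero, because $w_1(t^*)>x_1$. So $R=K$ is impossible, and $h=\max J$ for small $\alpha$. This gives E1 and P1 in the first case, and E5 and P4 in the second.

Under utility fairness, $D_1=x_1$ for small $\alpha$, so $u\ge x_1$. Also $R\to0$. If $u>x_1$, then $K\ge1>R$, contrary to Lemma 3(i). So $\ell$ is constant, and Case 1 of Appendix A.4 gives U3 or U5. ∎

### A.7. Verification of the Examples

**Example 1.** The energy-fair problem is convex, and an outcome with $h=1$ is optimal when $\sum_ix_i(w_i-D_i)\ge0$. Starting from $d=(1,3,5)$, the energy $D_3$ rises to $5.05$, which is E1. Next, $D=(1,\,2+t/2,\,6.05-t/2)$ as $t$ falls from $2$ to $169/85$, which is E5. At that point consumer $2$ is interior and $t<m$, so the quota keeps binding and E2 follows. At $\alpha=1$ the common ratio is $107/162$ and the quota is slack, so the path ends in E3.

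**Example 2.** Here $d=(0.975,1.475)$. For small $\alpha$ we have $h<1$, so a slack quota would require $\sum_ix_iD_i=4$. But $\sum_ix_id_i=3.925$, so the path starts in E2. At $\alpha=1$ the common ratio is $4/5$ and total energy is $2.4<S$, so the path ends in E3.

**Example 3.** Let $\delta=(x_N-x_k)/2$. The profit-only outcome of the consumers $k,\dots,N$ is feasible.

If some $j<k$ participated, then $q_N>-x_{k-1}-\delta=-x_N/2+x_{k-1}$. This would cost at least $x_{k-1}^2$ on consumer $N$, and it would gain at most $\sum_{j<k}x_j^2/4<x_{k-1}^2/3$. So the stated outcome is the unique optimum. For $k\ge2$ it remains so for slightly larger $\delta$, which gives P3. The path starts in P2.

Total energy is constant in P2 and P3, but it differs between consecutive values of $k$. Hence there are $N-1$ jumps.

**Example 4.** The quota is slack in both instances. In the first, Case 3a applies, and $\dot U$ has the sign of $u^3-\frac23v^3$. This goes from negative to positive as $(u,v)$ moves from $(1,\frac32)$ to $(\frac54,\frac54)$.

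In the second, $R=2(6/v-1)$ and $K=\#\{i:x_i<u\}$ along the path, and $V$ is concave along translates of a band. So $(u,v)$ moves through $(1,6)$, $(1,4)$, $(2,4)$, $(2,3)$, and $(3,3)$.

**Example 5.** The quota is slack, and $w=(\frac14,\frac{17}4)$. For $v\ge\frac14$ we have $R=17/(2v)-2$. Also $K=(2-1/(2u))^+$ for $u\le2$, and $K=1$ for $u>2$.

When $2\delta=50/9$, the difference $R-K$ changes sign only at $(u,v)=(\frac56,\frac52)$. When $\delta=0$, it changes sign only at $v=\frac{17}6>\frac52$. No regime with a slack quota raises $v$, so $v$ must jump upward. At that jump, profit is unchanged and both utilities rise, so $W$ rises.

**Example 6.** Here $t^*=-3$, the three types have $d_i=0,\mu,1$, and $v^2-u^2=1-\alpha$. Restrict $\alpha$ to a compact neighborhood of $c$ inside $(0,\mu^2)$.

For large $n$, the energies $\sqrt\alpha$, $\mu-\sqrt\alpha/n^2$, and $1$ are feasible, and their profit loss is bounded in $n$. By strong concavity of $\Phi$, any feasible $D$ loses at least $\|D-d\|^2$. So at the optimum, uniformly in $\alpha$, we have $v\to1$ and $u\to\sqrt\alpha$, and the middle energy tends to $\mu$. The middle consumers are therefore interior, the quota binds, and nobody is at capacity.

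Put $\varepsilon=1/n$, $y=n(1-v)$, and $\tau=(t+3)/2$. The quota and (7) read
$$\tau=\varepsilon^2(y-u),\qquad \frac{y+\varepsilon(y-u)}{v}=1+\frac{c-\tau}{u},$$
where $v=1-\varepsilon y$ and $u=\sqrt{v^2-1+\alpha}$. Hence $y\to1+c/\sqrt\alpha$. The system is smooth and nondegenerate in $y$ at $\varepsilon=0$. By the implicit function theorem, the $\alpha$-derivatives converge as well.

At $\alpha=c$, the limit has $u=\sqrt c$ and $dy/du=-c/u^2=-1$. So for each extra unit from consumer $1$, the top group provides one more unit and the middle group provides two fewer. In particular, $U_1$ and $U_N$ both rise for large $n$. Moreover,
$$\frac{dU}{du}\to1+u-2\mu,\qquad \frac12\frac{d\,\mathrm{CNW}}{du}\to1+\frac1u-\frac2\mu,\qquad \frac{dW}{du}\to1-u-2u^2-2\mu .$$
Substituting the five pairs $(c,\mu)$ gives the signs of U6–U10. ∎
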